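\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{openquest}{Question}
\newcommand{\Hi}{\mathbb H}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\EE}{\operatorname{E}}
\newcommand{\PP}{\operatorname{P}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\one}{\mathbf 1}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cI}{\mathcal I}
\newcommand{\cR}{\mathcal R}

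\title{\bf Limit laws for principal components of long-memory Hilbert space-valued linear processes, and a M\"untz criterion for the exceptional sample sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study the principal components of a Hilbert space-valued linear process with coefficients $(j+1)^{T-I}$, where $T$ is a bounded self-adjoint operator with spectrum below $1/2$ and the innovations are i.i.d.\ with four moments. No relation between $T$ and the innovation covariance is assumed. Each simple positive eigenvalue of the covariance operator has its own memory parameter $d$. We show that its standardized estimator converges to the normal law if $d\le1/4$, and to the Rosenblatt law if $d>1/4$, as the sample size tends to infinity outside a deterministic set $E$ with $\sum_{N\in E}1/(N\log N)<\infty$. This set cannot be removed in general, and its size is governed by a M\"untz condition: if $N_k\ge2$ and $(\log N_k)/k$ is nondecreasing, then the limit theorem holds in every model along some subsequence of $(N_k)$ if and only if $\sum_k1/\log N_k=\infty$. There is a Gaussian model whose largest empirical eigenvalue has the normal law, the standardized chi-squared law and every Rosenblatt law as subsequential limits. Outside sets of the same kind we also approximate the laws of eigenvectors and of compressions of the sample autocovariance operators. The main tool is a regular variation theorem for Laplace transforms of vector measures which requires no positivity.
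\end{abstract}

\section{Introduction}

The subject of this article is the limit law of the empirical eigenvalues and eigenvectors of a functional time series with long memory. Let $\Hi$ be a real separable Hilbert space, let $L(\Hi)$ be the space of bounded operators on it, and consider
\begin{equation}\label{eq:X}
X_n=\sum_{j=0}^\infty (j+1)^{T-I}\varepsilon_{n-j},\qquad n\in\mathbb Z .
\end{equation}
The $\varepsilon_j$ are i.i.d.\ centered elements of $\Hi$ with covariance operator $C\neq0$. We assume throughout that
\begin{equation}\label{eq:ass}
T\in L(\Hi)\text{ is self-adjoint},\qquad \bar d\doteq\max\operatorname{spec}(T)<\tfrac12,\qquad \EE\|\varepsilon_0\|^4<\infty ,
\end{equation}
and we call any such choice of $\Hi$, $T$ and the law of $\varepsilon_0$ a \emph{model}. In the basic example $\Hi$ is an $L^2$ space and $T$ is multiplication by a function $d(r)$, the memory parameter at the location $r$; see \citet{CR} and \citet{D18}. The sample and population autocovariance operators at lag $h\ge0$ are
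\[
\widehat\Gamma_{N,h}\doteq\frac1N\sum_{n=1}^NX_{n+h}\otimes X_n,\qquad \Gamma_h\doteq\EE(X_h\otimes X_0).
\]
Principal component analysis estimates an eigenpair $(\lambda,\phi)$ of $\Gamma_0$ by the corresponding eigenpair $(\widehat\lambda_N,\widehat\phi_N)$ of $\widehat\Gamma_{N,0}$.

Under weak dependence $\sqrt N(\widehat\Gamma_{N,0}-\Gamma_0)$ is asymptotically Gaussian, and perturbation theory passes this on to the eigenpairs; see \citet{DPR}, \citet{Mas}, \citet{MM} and \citet{KR}. For \eqref{eq:X}, \citet{DZ} obtained such a central limit theorem when $\bar d<1/4$. When the memory parameters lie in $(1/4,1/2)$ they proved, under integrability conditions, that
\begin{equation}\label{eq:DZ}
\mathfrak R_N\doteq N\,(N^{-T}\otimes N^{-T})(\widehat\Gamma_{N,h}-\Gamma_h)
\end{equation}
converges to a Rosenblatt variable with values in $\Hi\otimes\Hi$.

This second result does not pass on to the eigenpairs. To first order, $N(\widehat\lambda_N-\lambda)$ equals $\langle\mathfrak R_N,N^T\phi\otimes N^T\phi\rangle$ with $h=0$. Unless the spectral measure of $\phi$ with respect to $T$ has an atom at the right end of its support, $N^T\phi/\|N^T\phi\|$ tends weakly to zero. Convergence of \eqref{eq:DZ} then gives only the bound $o_P(\|N^T\phi\|^2)$. This happens for every eigenvector if, for example, $\Hi=L^2[0,1]$ and $d(r)$ is strictly monotone.

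The scalar theory of \citet{Taqqu}, \citet{Hosking} and \citet{HK} does not apply either, because it starts from regular variation. The score $\langle X_n,\phi\rangle$ has coefficients $C^{1/2}j^{T-I}\phi$. These are mixtures of powers of $j$ with vector weights, and the weights can cancel. The non-central limit theorem of \citet{DRZ} covers general functions of Gaussian sequences in $\Hi$. It assumes, however, that one basis diagonalizes all spectral density operators and that the largest memory exponent in each output coordinate is attained, which excludes the difficulty just described. Other work on principal components under long memory includes the eigen-expansions of \citet{Jirak} and the analysis of the long-run covariance operator by \citet{LRS}.

We determine the limit law for every simple positive eigenvalue in every model. Let $d_\phi$ be the right end of the support of the spectral measure of $\phi$.
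\begin{enumerate}
\item Outside a thin set of sample sizes, in the sense of Definition \ref{def:thin}, the standardized eigenvalue is asymptotically normal if $d_\phi\le1/4$ and asymptotically Rosenblatt if $d_\phi>1/4$ (Theorem \ref{th:eig}).
\item This notion of thinness is sharp. A sequence $N_k\ge2$ with $(\log N_k)/k$ nondecreasing can consist entirely of exceptional sample sizes if and only if $\sum_k1/\log N_k<\infty$ (Theorem \ref{th:muntz}).
\item The exceptional behavior can be extreme. In one Gaussian model, for which \eqref{eq:DZ} converges along all $N$, every Rosenblatt law is a subsequential limit for the largest eigenvalue (Theorem \ref{th:univ}).
\end{enumerate}
The first statement follows from a theorem on $A(\widehat\Gamma_{N,h}-\Gamma_h)B^*$ for bounded $A$ and $B$ (Theorem \ref{th:AB}), which also covers eigenvectors and leads to confidence intervals.

The analytic input is Proposition \ref{prop:rv}. It shows that mixtures of powers behave like regularly varying functions, Potter bounds included, outside a thin set of scales. It is a local form of the theorems of \citet{AH} and \citet{Hayman}, which give the exponential growth rate outside a set of finite logarithmic measure. The counterexample for the second statement starts from an infinite product, as in the classical proof of the M\"untz--Sz\'asz theorem. The additional work there is to make the resulting oscillating function an eigenvector of $\Gamma_0$.

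Section \ref{s:prelim} fixes notation and defines the memory parameter of an operator. Section \ref{s:main} states the results. Section \ref{s:rv} proves the regular variation theorem, and Section \ref{s:proofs} proves the results of Section \ref{s:main}. Section \ref{s:open} lists open questions. Three auxiliary lemmas are proved in Appendix \ref{s:app}.

\section{Preliminaries}\label{s:prelim}

\subsection{Notation and terminology}

All Hilbert norms, including the Hilbert--Schmidt norm, are written $\|\cdot\|$. The operator norm is $\|\cdot\|_\op$, and $\|Y\|_2\doteq(\EE\|Y\|^2)^{1/2}$ for a random element $Y$. We identify $x\otimes y$ with the operator $\langle y,\cdot\rangle x$, so that $(A\otimes B)M=AMB^*$. The letter $c$ denotes constants that do not depend on $N$. Powers $x_+^{a}$ are zero for $x\le0$.

For random elements of a Hilbert space put
\[
\dist(Y,Y')\doteq\sup_g|\EE g(Y)-\EE g(Y')|,
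\]
where $g$ runs over the $C^3$ functions that are bounded by one together with their first three derivatives. Then $\dist(Y,Y')\le\|Y-Y'\|_2$, and in finite dimensions $\dist$ metrizes weak convergence.

A \emph{step function} is a real function $w$ on $(0,1]$ which, for some $K$, is constant on each interval $J_k\doteq((k-1)/K,k/K]$. Its $L^2$ norm is $\|w\|$.

\begin{definition}\label{def:thin}
A set $E\subset\{2,3,\dots\}$ is \emph{thin} if the sum of $1/k$ over those $k$ for which $E$ meets $[2^k,2^{k+1})$ is finite.
\end{definition}

Finite unions of thin sets are thin. A thin set satisfies $\sum_{N\in E}1/(N\log N)<\infty$, so it has logarithmic density zero. It need not have natural density zero.

\subsection{Double Wiener--It\^o integrals}

Let $(e_a)$ be an orthonormal basis of $\Hi$ and let $W=\sum_aW_ae_a$ be a cylindrical white noise on $\RR$. For a square integrable kernel $\cK$ on $\RR^2$ whose values are Hilbert--Schmidt operators on $\Hi\otimes\Hi$, set
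\[
\cI_2(\cK)\doteq\sum_{a,b}\int_{\RR^2}\cK(x,y)(e_a\otimes e_b)\,W_a(dx)W_b(dy),
\]
with the diagonal excluded. If $\iota$ is the flip $x\otimes y\mapsto y\otimes x$, the usual isometry reads
\begin{equation}\label{eq:iso}
\|\cI_2(\cK)\|_2^2=\frac12\int_{\RR^2}\|\cK(x,y)+\cK(y,x)\iota\|^2\,dx\,dy\le2\int_{\RR^2}\|\cK(x,y)\|^2\,dx\,dy .
\end{equation}
For $\alpha,\beta\in(0,1/2)$ and $x\ne y$ define
\[
f^{\alpha,\beta}_w(x,y)\doteq\int w(v)(v-x)_+^{\alpha-1}(v-y)_+^{\beta-1}\,dv .
\]
For $d\in(1/4,1/2)$, the Rosenblatt process $R_d(t)$ is the real double integral of $f^{d,d}_w$ with $w=\one_{(0,t]}$, scaled so that $R_d(1)$ has variance one. For $d\le1/4$ we let $R_d$ be a standard Brownian motion. In both cases $R_d$ is self-similar of index $\max(2d,1/2)$. Its increments are stationary and ergodic, since they are shifts of a functional of white noise. The law of $R_d(1)$ is continuous in $d$. It tends to the standard normal law as $d\downarrow1/4$ and to the law of $(\chi_1^2-1)/\sqrt2$ as $d\uparrow1/2$; see \citet{VT}.

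\subsection{Properties of the linear process}

By \eqref{eq:ass}, the series \eqref{eq:X} converges in $L^4$. For $A\in L(\Hi)$ consider the entire function
\[
F_A(z)\doteq Ae^{zT}C^{1/2},
\]
with values in the complexified Hilbert--Schmidt class. If $F_A\equiv0$, then $AX_n=0$ a.s. Otherwise we call $A$ \emph{nontrivial} and put
\[
d_A\doteq\limsup_{t\to\infty}\frac{\log\|F_A(t)\|}{t},\qquad V^A_N\doteq\frac{F_A(\log N)}{\|F_A(\log N)\|},
\]
with the convention $0/0=0$. The next lemma says that $A$ does not see the spectrum of $T$ above $d_A$. Write $\Pi_a\doteq\one_{(-\infty,a]}(T)$.

\begin{lemma}\label{le:supp}
Let $A$ be nontrivial and $\alpha=d_A$. Then $-\infty<\alpha\le\bar d$ and $F_A(z)=Ae^{zT}\Pi_\alpha C^{1/2}$. In particular $\|F_A(z)\|\le ce^{\alpha\re z}$ for $\re z\ge0$, and $Aj^{T-I}\varepsilon_0=Aj^{T-I}\Pi_\alpha\varepsilon_0$ a.s.\ for $j\ge1$.
\end{lemma}

\begin{proof}
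Clearly $\alpha\le\bar d$. Fix a real $a>\alpha$ and $x,y\in\Hi$. Let $m$ be the finite signed measure $\langle\one_{\cdot}(T)C^{1/2}x,A^*y\rangle$ and put $g(z)\doteq\int_{(a,\infty)}e^{z(s-a)}m(ds)$. This function is entire, of exponential type, and bounded for $\re z\le0$. It is also bounded for $t\ge0$, because
\[
g(t)=e^{-at}\langle F_A(t)x,y\rangle-\int_{(-\infty,a]}e^{t(s-a)}m(ds).
\]
By the Phragm\'en--Lindel\"of principle in the two remaining quadrants, $g$ is bounded and hence constant. Letting $z\to-\infty$ gives $g\equiv0$. Thus $Ae^{zT}(I-\Pi_a)C^{1/2}=0$. Since $A$ is nontrivial, $\alpha=-\infty$ is impossible, and we may let $a\downarrow\alpha$. The last claim follows from $\EE\|M\varepsilon_0\|^2=\|MC^{1/2}\|^2$.
\end{proof}

Let $\lambda>0$ be a simple eigenvalue of $\Gamma_0$ with unit eigenvector $\phi$, and put $P\doteq\phi\otimes\phi$. Let $\cR$ be the inverse of $\lambda-\Gamma_0$ on $\phi^\perp$, extended by $\cR\phi=0$. Define
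\[
d_\phi\doteq\max\operatorname{supp}\langle\one_\cdot(T)\phi,\phi\rangle,\qquad d_*\doteq\max\operatorname{supp}\tr(\one_\cdot(T)C).
\]
If $T$ is multiplication by $d(r)$, then $d_\phi$ is the essential supremum of $d(r)$ over $\{\phi\ne0\}$.

\begin{lemma}\label{le:exp}
We have $d_P=d_\phi$ and $d_I=d_*$. If $\phi$ is not an eigenvector of $T$, then $\cR$ is nontrivial and $d_\cR=d_*$.
\end{lemma}

\begin{proof}
The operator $P$ is nontrivial because $\lambda>0$, and clearly $d_P\le d_\phi$. Let $y=(I-\Pi_{d_P})\phi$. By Lemma \ref{le:supp}, $C^{1/2}e^{tT}y=0$ for all $t$. Hence $\Gamma_0y=0$, and $\lambda\|y\|^2=\langle\Gamma_0y,\phi\rangle=0$. So $d_P=d_\phi$.

The identity $\|F_I(t)\|^2=\int e^{2tx}\tr(\one_{dx}(T)C)$ gives $d_I=d_*$.

If the last claim failed, we would have $\cR e^{tT}(I-\Pi_a)C^{1/2}=0$ for some $a<d_*$ and all $t$. The ranges of the operators $e^{tT}(I-\Pi_a)C^{1/2}$ would then span a nonzero subspace of $\ker\cR=\RR\phi$ which is invariant under every $e^{tT}$. This would make $\phi$ an eigenvector of $T$.
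\end{proof}

\section{Main Results}\label{s:main}

If $\lambda$ is the $m$th largest eigenvalue of $\Gamma_0$, counted with multiplicity, then $\widehat\lambda_N$ denotes the $m$th largest eigenvalue of $\widehat\Gamma_{N,0}$. We choose a unit eigenvector $\widehat\phi_N$ for it with $\langle\widehat\phi_N,\phi\rangle\ge0$. Put
\[
\sigma_{N,\phi}^2\doteq\operatorname{Var}\Big(\sum_{n=1}^N\langle X_n,\phi\rangle^2\Big),\qquad \Lambda_N\doteq\frac{N(\widehat\lambda_N-\lambda)}{\sigma_{N,\phi}} .
\]

\begin{theorem}[Eigenvalues]\label{th:eig}
Assume \eqref{eq:X}--\eqref{eq:ass} and let $\lambda>0$ be a simple eigenvalue of $\Gamma_0$. There is a deterministic thin set $E$ such that, as $N\to\infty$ outside $E$, we have $\sigma_{N,\phi}=N^{\max(2d_\phi,1/2)+o(1)}$ and
\begin{equation}\label{eq:eig}
\Lambda_N\xrightarrow{d}R_{d_\phi}(1).
\end{equation}
One can take $E=\emptyset$ if $d_\phi<1/4$, or if $\one_{\{d_\phi\}}(T)\phi\neq0$.
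\end{theorem}

The last condition always holds in finite dimensions. The next two theorems show that in infinite dimensions the set $E$ is needed.

\begin{theorem}[M\"untz criterion]\label{th:muntz}
Let $N_k\ge2$, $k\ge1$, be integers such that $(\log N_k)/k$ is nondecreasing. The following are equivalent.
\begin{enumerate}
\item[(a)] $\sum_k1/\log N_k=\infty$.
\item[(b)] In every model and for every simple positive eigenvalue, \eqref{eq:eig} holds along some subsequence of $(N_k)$.
\end{enumerate}
If (a) fails, then for each $d\in(1/4,1/2)$ there is a model with the following properties. The innovations are Gaussian, $C$ has rank at most two, and $\operatorname{spec}(T)\subset(1/4,d]$. The largest eigenvalue is simple, with $d_\phi=d$. For this eigenvalue, $\Lambda_{N_k}$ converges to a law that is neither normal nor Rosenblatt.
\end{theorem}

Thus the Rosenblatt limit can fail along the whole sequence $2^{k^2}$, but not along the whole of $2^k$ or $(k+1)!$.

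\begin{theorem}[A universal model]\label{th:univ}
There is a model with Gaussian innovations, with $\operatorname{spec}(T)\subset[5/16,3/8]$, and with a simple largest eigenvalue, for which the subsequential limits in law of $\Lambda_N$ include $R_x(1)$ for every $x\in(1/4,1/2)$, the standard normal law, and $(\chi^2_1-1)/\sqrt2$.
\end{theorem}

By the convergence of types theorem, no centering and scaling gives this $\widehat\lambda_N$ a nondegenerate limit along all $N$. The models in both theorems live in the $L^2$ space of a finite measure, and their innovations are Gaussian combinations of two bounded functions. They therefore satisfy the assumptions of Theorem 3.3 in \citet{DZ}.

We turn to the result behind Theorem \ref{th:eig}. For $A,B\in L(\Hi)$, a lag $h\ge0$ and a step function $w$, let
\[
S_N(w)\doteq\sum_{n=1}^Nw(n/N)\,(A\otimes B)(X_{n+h}\otimes X_n-\Gamma_h),\qquad S_N\doteq S_N(1)=NA(\widehat\Gamma_{N,h}-\Gamma_h)B^*,
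\]
and put $\sigma_N\doteq\|S_N\|_2$ and $s_N\doteq\|F_A(\log N)\|\,\|F_B(\log N)\|$.

\begin{theorem}[Compressions]\label{th:AB}
Assume \eqref{eq:X}--\eqref{eq:ass}. Let $A,B$ be nontrivial, and put $\alpha=d_A$, $\beta=d_B$. There is a thin set $E$ such that the following hold for every lag $h$ and every step function $w$.
\begin{enumerate}
\item[(i)] If $\alpha+\beta<1/2$, then $S_N(w)/\sqrt N\xrightarrow{d}\|w\|\,\mathsf G$ along all $N$. Here $\mathsf G$ is a centered Gaussian element of $\Hi\otimes\Hi$ that does not depend on $w$, and $\sigma_N^2/N\to\|\mathsf G\|_2^2$.
\item[(ii)] If $\alpha+\beta=1/2$, then outside $E$ we have $\sigma_N=N^{1/2+o(1)}$ and
\[
\dist\big(S_N(w)/\sigma_N,\ \|w\|\,\mathsf G_N\big)\to0,
\]
where $\mathsf G_N$ is centered Gaussian with the covariance of $S_N/\sigma_N$.
\item[(iii)] If $\alpha+\beta>1/2$, then outside $E$ we have $\sigma_N\asymp s_N=N^{\alpha+\beta+o(1)}$ and
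\[
\dist\big(S_N(w)/s_N,\ \cI_2(f_w^{\alpha,\beta}\,V^A_N\otimes V^B_N)\big)\to0 .
\]
The difference of the second moments of these two variables also tends to zero.
\end{enumerate}
For $A=B=I$ one can take $E=\emptyset$.
\end{theorem}

Parts (ii) and (iii) are approximations rather than limits because $V_N^A$ need not have a convergent subsequence. With $A=B=I$, the theorem describes the whole operator under scalar normalization. This includes the boundary and mixed cases, which \citet{DZ} ask about for operator normalization.

\begin{corollary}[Eigenvectors]\label{co:vec}
In the setting of Theorem \ref{th:eig}, suppose that $\phi$ is not an eigenvector of $T$. Take $A=\cR$, $B=P$, $h=0$ and $w=1$, so that $\alpha+\beta=d_*+d_\phi$. Then the weak convergence in Theorem \ref{th:AB}(i) and the approximations in $\dist$ in (ii) and (iii) remain valid when $S_N(w)$ is replaced by $N(\widehat\phi_N-\phi)\otimes\phi$.
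\end{corollary}

The threshold is therefore $2d_\phi=1/2$ for an eigenvalue and $d_*+d_\phi=1/2$ for its eigenvector.

Our last result uses self-normalized subsampling, in the spirit of \citet{HJL} and \citet{BTZ}. It requires no knowledge of $T$, $C$ or the regime. For an interval $J\subset(0,1]$, let $m(J)$ be the average of $\langle X_n,\widehat\phi_N\rangle^2$ over those $n$ with $n/N\in J$. Let $D(J)\doteq|m(J')-m(J'')|$, where $J',J''$ are the two halves of $J$. For $p\in(0,1)$, let $\widehat q_K$ be the $\lceil pK\rceil$th smallest of the ratios $|m(J_k)-\widehat\lambda_N|/D(J_k)$, $k=1,\dots,K$.

\begin{corollary}[Confidence intervals]\label{co:ci}
In the setting of Theorem \ref{th:eig},
\[
\lim_{K\to\infty}\ \limsup_{N\to\infty,\,N\notin E}\ \Big|\PP\big(|\widehat\lambda_N-\lambda|\le\widehat q_K\,D((0,1])\big)-p\Big|=0 .
\]
\end{corollary}

\section{Regular Variation outside a Thin Set}\label{s:rv}

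The shape of the coefficients of $AX_n$ at lags comparable to $N$ is described by
\[
\Psi^A_N(u)\doteq\frac{F_A(\log N+u)}{\|F_A(\log N)\|},\qquad u\ge-\log N .
\]

\begin{proposition}\label{prop:rv}
Let $A$ be nontrivial and $\alpha=d_A$. There are a thin set $E$ and numbers $\eta_N\to0$ such that, for large $N\notin E$,
\begin{equation}\label{eq:potter}
\|F_A(\log N)\|=N^{\alpha+o(1)},\qquad \|\Psi^A_N(u)\|\le ce^{\alpha u+\eta_N|u|}\quad\text{for all }u\ge-\log N,
\end{equation}
and, as $N\to\infty$ outside $E$,
\begin{equation}\label{eq:local}
\Psi_N^A(u)-e^{\alpha u}V^A_N\to0\quad\text{locally uniformly in }u .
\end{equation}
One can take $E=\emptyset$ if $A=I$, or if $e^{-\alpha t}F_A(t)$ has a nonzero limit as $t\to\infty$.
\end{proposition}

We need two lemmas. The first adapts a classical proof of Kolmogorov's weak type inequality; compare Chapter III of \citet{Garnett}.

\begin{lemma}\label{le:weak}
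Let $\mu$ be a finite positive measure on $\CC$ with bounded support, let $U(z)\doteq\int\log|z-\zeta|\,\mu(d\zeta)$, and let $\eta>0$. Every real $t$ outside a set of Lebesgue measure at most $c\mu(\CC)/\eta$ satisfies $U(t)>-\infty$ and
\[
U(z)-U(t)\le\eta|z-t|\qquad\text{for all }z\in\CC .
\]
The constant $c$ is absolute.
\end{lemma}

\begin{proof}
Let $\mu^*$ be the image of $\mu$ under $\zeta\mapsto\re\zeta-i|\im\zeta|$, and let $U^*$ be its potential. Then $U^*=U$ on $\RR$. If $z=t+a+ib$ and $r=|z-t|>0$, then $U(z)\le U^*(t+a+ir)$, because $|b-\im\zeta|\le r+|\im\zeta|$.

In the upper half-plane, $g(z)\doteq i\int(z-\zeta)^{-1}\mu^*(d\zeta)$ is holomorphic, with $\re g\ge0$ and $|g|=|\nabla U^*|$. Put $s=\eta/2$ and $\Phi=\re(g/(g+s))$. This harmonic function takes values in $[0,1]$, and $\Phi\ge1/2$ exactly where $|g|\ge s$. It is the Poisson integral of a nonnegative function with integral $\lim_{y\to\infty}\pi y\Phi(iy)=\pi\mu(\CC)/s$. By the Hardy--Littlewood maximal inequality, for $t$ outside a set of measure $c\mu(\CC)/\eta$ we have $\Phi<1/2$ on the cone $\{t+a+iy:\ y>0,\ |a|\le y\}$. Hence $|\nabla U^*|<s$ on this cone.

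Now integrate along the segments from $t$ to $t+ir$ and from there to $t+a+ir$. They lie in the cone and have total length at most $2r$, and $U^*(t+iy)\downarrow U^*(t)$ as $y\downarrow0$ by monotone convergence. This gives both claims.
\end{proof}

Let $G$ be holomorphic on $\{\re z>0\}$, with values in a Hilbert space. Call $t>0$ \emph{$\eta$-regular} if
\[
\|G(z)\|\le e^{\eta|z-t|}\|G(t)\|\qquad\text{whenever }\re z>0 .
\]

\begin{lemma}\label{le:reg}
Suppose that $G$ is bounded and that $\limsup_{t\to\infty}t^{-1}\log\|G(t)\|=0$. For each $\eta>0$, the set of $t\ge1$ that are not $\eta$-regular has finite measure with respect to $dt/t$.
\end{lemma}

\begin{proof}
We may assume $\|G\|\le1$. Then $u\doteq\log\|G\|$ is subharmonic and nonpositive. The Riesz decomposition and the Herglotz representation \citep[see][]{Ransford} give
\begin{equation}\label{eq:riesz}
-u(z)=c_0\re z+\int_\RR\frac{\re z}{|z-iy|^2}\,\nu(dy)+\int_{\re\zeta>0}g(z,\zeta)\,\mu(d\zeta),\qquad g(z,\zeta)\doteq\log\Big|\frac{z+\bar\zeta}{z-\zeta}\Big| .
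\end{equation}
Here $c_0\ge0$, and $\nu,\mu$ are positive measures that integrate $(1+y^2)^{-1}$ and $\re\zeta/(1+|\zeta|)^2$, respectively. The growth assumption forces $c_0=0$.

For $R\in\{1,2,4,\dots\}$ let $Q_R$ be the open disc with center $x=3R/2$ and radius $R$. Let $\mu_R$ be the restriction of $\mu$ to $Q_R$, and $m_R$ its mass. These discs have bounded overlap, so $\sum_Rm_R/R<\infty$. Write
\[
u=U_R-\widetilde U_R-h_R,\qquad U_R(z)\doteq\int\log|z-\zeta|\,\mu_R(d\zeta),\quad \widetilde U_R(z)\doteq\int\log|z+\bar\zeta|\,\mu_R(d\zeta),
\]
where $h_R$ is the right side of \eqref{eq:riesz} with $\mu-\mu_R$ in place of $\mu$. The function $h_R$ is nonnegative and harmonic in $Q_R$. For $\zeta\notin Q_R$ we have $x+|\zeta|\le4|x-\zeta|$, and so
\[
g(x,\zeta)=\frac12\log\Big(1+\frac{4x\re\zeta}{|x-\zeta|^2}\Big)\le\frac{32x\re\zeta}{(x+|\zeta|)^2}.
\]
Dominated convergence gives $h_R(x)=o(R)$. By Harnack's inequality, $h_R=o(R)$ and $|\nabla h_R|=o(1)$ uniformly on the disc $|z-x|\le3R/4$. On this disc we also have $|\nabla\widetilde U_R|\le m_R/R=o(1)$.

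Let $t\in[R,2R]$. By Lemma \ref{le:weak}, for $t$ outside a set of measure $cm_R/\eta$,
\[
u(z)-u(t)\le(\eta/2+o(1))|z-t|\qquad\text{if }|z-t|\le R/4 .
\]
For $\zeta\in Q_R$ we have $0\le g(t,\zeta)\le\log(5R/|t-\zeta|)$, so $\int_R^{2R}(\widetilde U_R-U_R)\,dt\le cRm_R$. By Markov's inequality, $-u(t)\le\eta R/8+o(R)$ outside a further set of measure $cm_R/\eta$. For such $t$ and large $R$,
\[
u(z)-u(t)\le-u(t)\le\eta|z-t|\qquad\text{if }|z-t|>R/4 .
\]
So for large $R$ the points of $[R,2R]$ that are not $\eta$-regular have Lebesgue measure at most $cm_R/\eta$. Divide by $R$ and sum.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rv}]
By Lemma \ref{le:supp}, Lemma \ref{le:reg} applies to $G(z)=e^{-\alpha z}F_A(z)$. Suppose that $\eta\le1/20$ and that $t>1/\eta$ is $\eta$-regular. Then $G(t)\neq0$, and Schwarz's lemma gives $\|G(z)-G(t)\|\le4\eta|z-t|\,\|G(t)\|$ for $|z-t|\le1/\eta$. Consequently, for real $t'$ with $|t'-t|\le1$,
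\begin{equation}\label{eq:near}
\begin{aligned}
\|G(t'+u)\|&\le2e^{\eta|u|}\|G(t')\|&&\text{for }u\ge-t',\\
\|G(t'+u)-G(t')\|&\le5\eta(|u|+2)\|G(t')\|&&\text{for }|u|\le1/\eta-1 .
\end{aligned}
\end{equation}

For $l\ge20$ let $\mathcal B_l$ be the set of $k\ge1$ such that $[k\log2,(k+1)\log2]$ contains no $(1/l)$-regular point. By Lemma \ref{le:reg}, $\sum_{k\in\mathcal B_l}1/k<\infty$. Choose increasing integers $k_l>2l$ with $\sum_{k\in\mathcal B_l,\,k\ge k_l}1/k\le2^{-l}$. Let $E$ consist of the integers in $[2^k,2^{k+1})$ for all $k\in\bigcup_l(\mathcal B_l\cap[k_l,k_{l+1}))$. This set is thin.

If $N\notin E$ and $2^{k_l}\le N<2^{k_{l+1}}$, then \eqref{eq:near} holds with $t'=\log N$ and $\eta=\eta_N\doteq1/l$. This proves \eqref{eq:local} and the second part of \eqref{eq:potter}. Taking for $t'+u$ a fixed point where $G\ne0$ shows that $\|G(\log N)\|\ge N^{-o(1)}$. As $G$ is bounded, the first part of \eqref{eq:potter} follows.

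If $G(t)$ has a nonzero limit, all claims are immediate. If $A=I$, then $\|G(z)\|=\|G(\re z)\|$, and $u(t)=\log\|G(t)\|$ is convex, nonincreasing and $o(t)$. Hence $t$ is $\eta$-regular as soon as $(u(0)-u(t))/t\le\eta$. Each $\mathcal B_l$ is then finite, and the $k_l$ can be chosen so that $E=\emptyset$.
\end{proof}

\section{Proofs of Main Results}\label{s:proofs}

We prove Theorem \ref{th:AB} first, then deduce Theorem \ref{th:eig} and the corollaries, and finally construct the counterexamples.

\subsection{Proof of Theorem \ref{th:AB}}\label{ss:AB}

Put $a_j\doteq Aj^{T-I}\Pi_\alpha$ and $b_j\doteq Bj^{T-I}\Pi_\beta$ for $j\ge1$, and $a_j=b_j=0$ for $j\le0$. Then $\|a_j\|_\op\le cj^{\alpha-1}$ and $\|b_j\|_\op\le cj^{\beta-1}$. By Lemma \ref{le:supp}, $S_N(w)=D_N+O_N$, where
\begin{gather*}
D_N\doteq\sum_i\Theta_{ii}(\varepsilon_i\otimes\varepsilon_i-C),\qquad O_N\doteq\sum_{i\ne l}\Theta_{il}(\varepsilon_i\otimes\varepsilon_l),\\
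\Theta_{il}\doteq\sum_{n=1}^Nw(n/N)\,a_{n+h+1-i}\otimes b_{n+1-l}.
\end{gather*}
The diagonal part $D_N$ and the off-diagonal part $O_N$ are orthogonal in $L^2$. Young's inequality gives, for each $r\in\mathbb Z$,
\begin{equation}\label{eq:young}
\sum_i\|\Theta_{i,i-r}\|_\op^2\le N\|w\|_\infty^2\Big(\sum_j\|a_{j+h-r}\|_\op\|b_j\|_\op\Big)^2 .
\end{equation}
In particular $\|D_N\|_2\le c\sqrt N$.

\medskip\noindent\emph{Proof of (i).}
Since $\alpha$, $\beta$ and $\alpha+\beta$ are all less than $1/2$, there are $p,q\in(1,2)$ with $1/p+1/q=3/2$ such that $(\|a_j\|_\op)\in\ell^p$ and $(\|b_j\|_\op)\in\ell^q$. Summing \eqref{eq:young} over $r$ and using Young's inequality again, we get
\[
\|S_N(w)\|_2\le c\sqrt N\,\|a\|_{\ell^p}\|b\|_{\ell^q},
\]
where $c$ does not depend on the coefficients. Now $S_N(w)$ is bilinear in $(a,b)$. So truncating both sequences at $j=m$ changes $S_N(w)/\sqrt N$ by an amount that tends to zero in $L^2$ as $m\to\infty$, uniformly in $N$.

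The truncated summands are stationary, square integrable and $(m+h)$-dependent. By the central limit theorem for such sequences, the truncated statistic converges to $\|w\|\mathsf G^{(m)}$ with $\mathsf G^{(m)}$ centered Gaussian, and its second moment converges too. The uniform bound shows that the laws of $\mathsf G^{(m)}$ are Cauchy in the quadratic Wasserstein metric. Their limit is Gaussian, and (i) follows.

\medskip\noindent\emph{The kernel.}
From now on $\alpha+\beta\ge1/2$, so that $\alpha,\beta\in(0,1/2)$. Let $E$ be the union of the sets given by Proposition \ref{prop:rv} for $A$ and $B$, and let $N\to\infty$ outside $E$. Then $s_N=N^{\alpha+\beta+o(1)}$.

Let $\widetilde O_N$ be $O_N$ with $\varepsilon_i$ replaced by $\sqrt N\,C^{1/2}W(((i-1)/N,i/N])$. Since $a_jC^{1/2}=F_A(\log j)/j$, we have $\widetilde O_N/s_N=\cI_2(\cK_N)$, where
\begin{equation}\label{eq:KN}
\cK_N(x,y)=\one_{\{\lceil Nx\rceil\ne\lceil Ny\rceil\}}\int_0^1w\Big(\frac{\lceil Nv\rceil}N\Big)\frac{\Psi_N^A(\log\xi)}{\xi}\otimes\frac{\Psi^B_N(\log\xi')}{\xi'}\,\one_{\{\xi,\xi'>0\}}\,dv,
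\end{equation}
with $\xi=(\lceil Nv\rceil+h+1-\lceil Nx\rceil)/N$ and $\xi'=(\lceil Nv\rceil+1-\lceil Ny\rceil)/N$. If $\xi>0$, then $\xi\ge1/N$, and so $|v-x|\le(h+3)\xi$. The same holds for $|v-y|$ and $\xi'$.

Fix $\eta>0$ with $\alpha\pm\eta,\beta\pm\eta\in(0,1/2)$, and put $\rho_\alpha(r)\doteq|r|^{\alpha-\eta-1}+|r|^{\alpha+\eta-1}$. By \eqref{eq:potter}, for large $N$ the norm of the integrand in \eqref{eq:KN} is at most
\begin{equation}\label{eq:dom}
c\,|w(\lceil Nv\rceil/N)|\,\rho_\alpha(v-x)\rho_\beta(v-y).
\end{equation}
Write $\cK_N^0\doteq f^{\alpha,\beta}_w\,V_N^A\otimes V_N^B$. By \eqref{eq:local} and dominated convergence,
\begin{equation}\label{eq:ptw}
\cK_N(x,y)-\cK^0_N(x,y)\to0\qquad\text{for }x\ne y .
\end{equation}
For Hilbert--Schmidt operators $V,V'$ we have $\langle V\otimes V',(V\otimes V')\iota\rangle=\tr(V^*VV'^*V')\ge0$. Hence, for $w=1$,
\begin{equation}\label{eq:lower}
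\|\cK^0_N(x,y)+\cK^0_N(y,x)\iota\|^2\ge f_1^{\alpha,\beta}(x,y)^2+f_1^{\alpha,\beta}(y,x)^2 .
\end{equation}

\medskip\noindent\emph{Proof of (iii).}
Take $\eta$ so small that $\alpha+\beta-2\eta>1/2$. By \eqref{eq:dom} and Lemma \ref{le:ker}, the convergence \eqref{eq:ptw} holds in $L^2(\RR^2)$. So $\widetilde O_N/s_N-\cI_2(\cK^0_N)\to0$ in $L^2$. Lemma \ref{le:lind} allows us to replace $\widetilde O_N$ by $O_N$, which has the same second moment, and $\|D_N\|_2=o(s_N)$. Finally, \eqref{eq:iso} and \eqref{eq:lower} give $\sigma_N\asymp s_N$.

\medskip\noindent\emph{Proof of (ii).}
In this case $\int(f_1^{\alpha,\beta})^2=c\int_0^1\int_0^1|v-v'|^{-1}dv\,dv'=\infty$. Fatou's lemma, together with \eqref{eq:iso}, \eqref{eq:ptw} and \eqref{eq:lower}, therefore gives
\begin{equation}\label{eq:small}
s_N=o(\sigma_N).
\end{equation}
Lemma \ref{le:lind} gives $\sigma_N^2\le cN\log N$, so $\sigma_N=N^{1/2+o(1)}$. We use \eqref{eq:small} to split $S_N(w)$ into independent blocks.

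Fix $K$ such that $w$ has a constant value $w_k$ on each $J_k$. Let $n_0=\lfloor N/K\rfloor$, and take the first $n_0$ integers of $NJ_k$ as the $k$th block. The remaining indices contribute $O(1)$ in $L^2$. Let $Z_k$ be the part of the unweighted sum over the $k$th block in which both innovation indices lie in that block. The $Z_k$ are i.i.d.\ and centered.

Consider what is discarded from the first block. The off-diagonal terms correspond to the kernel \eqref{eq:KN} with $w=\one_{(0,n_0/N]}$, restricted to the complement of $(0,n_0/N]^2$. By \eqref{eq:dom}, Lemma \ref{le:ker} and scaling, their $L^2$ norm is $O(s_N)$. The diagonal terms have $i\le0$, and their coefficients have norm at most $c\min\{(1+|i|)^{-1/2},N(1+|i|)^{-3/2}\}$. Their $L^2$ norm is thus $O(\sqrt{\log N})$. By \eqref{eq:small} and stationarity,
\begin{equation}\label{eq:blocks}
\Big\|S_N(w)-\sum_{k=1}^Kw_kZ_k\Big\|_2=o(\sigma_N),\qquad K\|Z_1\|_2^2\sim\sigma_N^2 ,
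\end{equation}
where the second relation comes from the case $w=1$.

Let $Y=Z_1/\|Z_1\|_2$. We claim that, with an absolute constant $c$,
\begin{equation}\label{eq:ui}
\limsup_N\EE\big[\|Y\|^2;\|Y\|>M\big]\le c/M^2\qquad\text{for all }M>0 .
\end{equation}
It suffices to prove this for the diagonal part $Y'$ and the off-diagonal part $Y''$ of $Y$. Both have second moment at most one.

Put $L=\sum_ja_{j+h}\otimes b_j$. The $i$th diagonal coefficient of $Z_1$ differs from $L$ by at most $c(n_0+1-i)^{-1/2}$. So the diagonal part of $Z_1$ differs by $O(\sqrt{\log N})$ in $L^2$ from $\sum_{i=1}^{n_0}L(\varepsilon_i\otimes\varepsilon_i-C)$. This i.i.d.\ sum either vanishes or obeys the central limit theorem with convergence of second moments. This proves \eqref{eq:ui} for $Y'$.

The Gaussian version $\widetilde Y$ of $Y''$ has the same second moment, and $\dist(Y'',\widetilde Y)\to0$ by Lemma \ref{le:lind}. Hypercontractivity in each coordinate and Minkowski's inequality give $\EE\|\widetilde Y\|^4\le81$. Take a smooth $\chi$ with $\one_{[0,M^2/4]}\le\chi\le\one_{[0,M^2]}$ on $[0,\infty)$, and put $g(x)=\|x\|^2\chi(\|x\|^2)$. Then
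\[
\EE\big[\|Y''\|^2;\|Y''\|>M\big]\le\EE\big[\|Y''\|^2-g(Y'')\big]=\EE\big[\|\widetilde Y\|^2-g(\widetilde Y)\big]+o(1)\le c/M^2+o(1),
\]
which completes the proof of \eqref{eq:ui}.

Now replace the $Z_k$, one at a time, by independent centered Gaussian elements $\widetilde Z_k$ with the same covariance. The second order Taylor remainder of a test function for an increment $x$ is at most $\min(\|x\|^2,\|x\|^3)$. Hence \eqref{eq:blocks} and \eqref{eq:ui} give, for $M\ge1$,
\[
\limsup_N\dist\Big(\frac{S_N(w)}{\sigma_N},\ \sum_{k=1}^K\frac{w_k\widetilde Z_k}{\sigma_N}\Big)\le c\,(M^{-2}+MK^{-1/2}),
\]
where $c$ depends only on $\|w\|_\infty$. The Gaussian sum has the law of $\|w\|\sum_k\widetilde Z_k/\sigma_N$. Consider a Gaussian pair with the joint covariance of $(S_N,\sum_kZ_k)/\sigma_N$. By \eqref{eq:blocks}, it shows that $\dist(\|w\|\sum_k\widetilde Z_k/\sigma_N,\|w\|\mathsf G_N)\to0$. To finish, let $K\to\infty$ through multiples of its initial value, and then let $M\to\infty$. \qed

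\subsection{Proofs of Theorem \ref{th:eig} and Corollaries \ref{co:vec} and \ref{co:ci}}

Write $d=d_\phi$ and $\gamma=\max(2d,1/2)$. The usual perturbation remainder $\|\widehat\Gamma_{N,0}-\Gamma_0\|^2$ can exceed the fluctuation of $\widehat\lambda_N$ when $d<d_*$, so we need a finer bound. For an interval $J\subset(0,1]$ with rational endpoints, let $\widehat\Gamma_J$ be the average of $X_n\otimes X_n$ over $n/N\in J$. Put $\Delta_J=\widehat\Gamma_J-\Gamma_0$ and $\Delta=\Delta_{(0,1]}$.

\begin{lemma}\label{le:pert}
There is $\epsilon>0$ such that, along all $N$,
\[
\|\widehat\phi_N-\phi-\cR\Delta\phi\|=o_P(1)\|\cR\Delta\phi\|,\qquad m(J)-\lambda=\langle\Delta_J\phi,\phi\rangle+O_P(N^{\gamma-1-\epsilon}).
\]
\end{lemma}

\begin{proof}
Section \ref{ss:AB} and Lemma \ref{le:lind} show that $\|S_N(w)\|_2^2\le cN^{2\max(\alpha+\beta,1/2)}\log N$ for all $N\ge2$. With $A=B=I$ this gives $\|\Delta_J\|\to0$ in probability. With $A=I$ and $B=P$ it gives, since $\bar d<1/2$,
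\[
\EE\|\Delta_J\phi\|^2\le cN^{2\max(d+\bar d,1/2)-2}\log N\le cN^{\gamma-1-\epsilon}.
\]
Write $\widehat\phi_N=\theta\phi+y$ with $y\perp\phi$, so that $0\le1-\theta\le\|y\|^2$. Applying $\cR$ to the eigenvalue equation gives
\[
y=\theta\cR\Delta\phi+\cR\big(\Delta-(\widehat\lambda_N-\lambda)\big)y .
\]
By Weyl's inequality $|\widehat\lambda_N-\lambda|\le\|\Delta\|$, so the last term has norm $o_P(1)\|y\|$. This proves the first claim and shows that $\|y\|=O_P(1)\|\Delta\phi\|$. The second claim follows from
\[
m(J)-\langle\widehat\Gamma_J\phi,\phi\rangle=-\|y\|^2\langle\widehat\Gamma_J\phi,\phi\rangle+2\theta\langle\Delta_J\phi,y\rangle+\langle\widehat\Gamma_Jy,y\rangle .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:eig}]
Apply Theorem \ref{th:AB} with $A=B=P$ and $h=0$. By Lemma \ref{le:exp}, $\alpha=\beta=d$. Each $S_N(w)$ is a real multiple of $\phi\otimes\phi$, and $\sigma_N=\sigma_{N,\phi}$.

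If $d<1/4$, we must check that the limiting variance is positive. Put $v_z=C^{1/2}z^{T-I}\phi$. The off-diagonal terms whose indices differ by $l\ge1$ show that
\[
\lim_N\sigma_N^2/N\ge4\Big\|\sum_{j\ge1}v_{j+l}\otimes v_j\Big\|^2 .
\]
If the limit were zero, then on taking traces $g(z)=\sum_{j\ge1}\langle v_{j+z},v_j\rangle$ would vanish at $z=1,2,\dots$ Since $\|v_{j+z}\|\le cj^{\bar d-1}$ for $\re z\ge0$, the function $g$ is bounded and continuous on this half-plane and holomorphic inside. Its zeros would violate the Blaschke condition, so $g\equiv0$. But $g(0)=\lambda>0$.

If $d>1/4$, then $V_N^P=\phi\otimes e$ for a unit vector $e$ depending on $N$, and $\langle e,W\rangle$ is a standard real white noise. So the law of the approximating variable in (iii) does not depend on $N$.

In all three cases, the Cram\'er--Wold device now shows that
\begin{equation}\label{eq:fdd}
N\langle\Delta_J\phi,\phi\rangle/\sigma_{N,\phi}\xrightarrow{d}\frac{R_d(b)-R_d(a)}{b-a},\qquad J=(a,b],
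\end{equation}
outside $E$, jointly for finitely many intervals with rational endpoints. Moreover $\sigma_{N,\phi}=N^{\gamma+o(1)}$. Since $\widehat\lambda_N=m((0,1])$, Lemma \ref{le:pert} gives \eqref{eq:eig}.

Finally, suppose that $y=\one_{\{d\}}(T)\phi\ne0$. Then $e^{-dt}F_P(t)\to\phi\otimes C^{1/2}y$. If $C^{1/2}y$ were zero, then $\Gamma_0y=0$, which contradicts $\langle\Gamma_0y,\phi\rangle=\lambda\|y\|^2$. So Proposition \ref{prop:rv} holds with $E=\emptyset$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:vec}]
We have $S_N=N(\cR\Delta\phi)\otimes\phi$, and in each regime the normalized $S_N$ is bounded in $L^2$. Apply Lemmas \ref{le:exp} and \ref{le:pert}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:ci}]
Put $\xi_k=R_d(k)-R_d(k-1)$ and $\xi_k'=2|2R_d(k-\frac12)-R_d(k-1)-R_d(k)|$. A nontrivial linear combination of $R_d(1/2)$ and $R_d(1)$ is a nonzero element of the first or second Wiener chaos, so its law has no atoms. Hence $\xi_k'>0$ a.s., and $\tau=|\xi_1|/\xi_1'$ has a continuous distribution function $F$.

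By \eqref{eq:fdd} and Lemma \ref{le:pert}, the pair $(|\widehat\lambda_N-\lambda|/D((0,1]),\widehat q_K)$ converges in law outside $E$ to a pair $(\tau,q_K)$. By self-similarity, $q_K$ has the law of the $\lceil pK\rceil$th smallest of the numbers $|\xi_k-R_d(K)/K|/\xi'_k$, $k\le K$. By the ergodic theorem $R_d(K)/K\to0$ a.s., and the empirical distribution function of these numbers converges uniformly to $F$. So $F(q_K)\to p$ in probability. As $F(\tau)$ is uniformly distributed, both $\PP(\tau<q_K)$ and $\PP(\tau\le q_K)$ tend to $p$. The portmanteau theorem concludes the proof.
\end{proof}

\subsection{Proofs of Theorems \ref{th:muntz} and \ref{th:univ}}

Fix $d\in(1/4,1/2)$ and $\delta\in(0,d-1/4)$, and put $d_0=d-\delta$. Let $\cP$ be continuous on $\{\re z\ge0\}$, holomorphic inside, real on the real axis, and such that $|\cP(z)|\le c|1+z|^{-2}$. By the Paley--Wiener theorem, $\cP$ is the Laplace transform of a real function $p\in L^2(0,\infty)$, which is bounded by Fourier inversion. Define
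\begin{equation}\label{eq:r}
r(t)\doteq e^{-\delta t}+\int_0^\infty e^{-ty}p(y)^2\,dy=e^{-\delta t}+\frac1{2\pi}\int_\RR|\cP(t/2+i\tau)|^2\,d\tau .
\end{equation}

Let $t_k=\log N_k\to\infty$. We say that $\cP$ has \emph{profile} $\Psi$ along $(t_k)$ if there are real numbers $c_k\neq0$ with $\log|c_k|=o(t_k)$, and $\eta>0$ with $d\pm\eta\in(1/4,1/2)$, such that
\begin{equation}\label{eq:profile}
\frac{\cP(t_k+u)}{c_k}\to\Psi(u),\qquad \Big|\frac{\cP(t_k+u)}{c_k}\Big|\le ce^{\eta|u|},\qquad r(t_k)=o(|c_k|).
\end{equation}
The convergence is to be locally uniform, and the bound is to hold for large $k$ and all $u\ge-t_k$. The last condition is needed because an eigenvector brings in the term $p^2$, which does not oscillate.

\begin{lemma}\label{le:real}
Given $\cP$, there is a model with Gaussian innovations, $C$ of rank at most two, $\operatorname{spec}(T)=[d_0,d]$ and a simple largest eigenvalue, for which the following hold.
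\begin{enumerate}
\item[(a)] If $\cP$ has profile $\Psi(u)=u$ along $(\log N_k)$, then $d_\phi=d$, and $\Lambda_{N_k}$ converges to a law that is neither normal nor Rosenblatt.
\item[(b)] If $\cP$ has profile $\Psi(u)=e^{\theta u}$ along $(\log N_k)$, then $\Lambda_{N_k}\xrightarrow{d}R_{d+\theta}(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: the model.} Let $\Hi=\RR\oplus L^2(0,\delta)$. Let $T$ act as $d_0$ on $\RR$ and as multiplication by $d-y$ on $L^2(0,\delta)$. With $\zeta$ the Riemann zeta function, put $g^0(y)=(0,\zeta(2-d_0-d+y))$. For $\kappa>0$ and $g=(g_1,g_2)$ in the closed ball of radius $1/2$ around $g^0$ in $C([0,\delta];\RR^2)$, so that $g_2>1/2$, define
\[
\phi_0=1\oplus\kappa p,\qquad e_1=0\oplus\kappa g_2,\qquad e_2=1\oplus\kappa\Big(\frac{g_2(\delta)\,p}{g_2}-g_1\Big),\qquad v_i(t)=\langle e_i,e^{tT}\phi_0\rangle .
\]
Explicitly,
\begin{equation}\label{eq:v}
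v_1(t)=\kappa^2e^{dt}\int_0^\delta e^{-ty}g_2\,p\,dy,\qquad v_2(t)=e^{d_0t}+\kappa^2e^{dt}\int_0^\delta e^{-ty}\Big(\frac{g_2(\delta)\,p^2}{g_2}-g_1\,p\Big)dy .
\end{equation}
We choose $g$ to solve
\begin{equation}\label{eq:fix}
g_i(y)=\sum_{j\ge1}j^{d-y-2}v_i(\log j),\qquad i=1,2 .
\end{equation}
By \eqref{eq:v} and $2d<1$, this equation has the form $g=g^0+\kappa^2\Phi(g)$, where $\Phi$ is bounded and Lipschitz on the ball and does not depend on $\kappa$. The contraction principle gives a solution for all small $\kappa$.

Let $\varepsilon_n=\xi_{n,1}e_1+\xi_{n,2}e_2$, with independent standard normal vectors $\xi_n\in\RR^2$. By \eqref{eq:fix},
\[
\Gamma_0\phi_0=\sum_{i=1}^2\sum_{j\ge1}j^{-2}v_i(\log j)\,j^Te_i=g_2(\delta)\oplus\kappa\big(g_1g_2+g_2(\delta)p-g_1g_2\big)=g_2(\delta)\,\phi_0 .
\]
So $\phi=\phi_0/\|\phi_0\|$ is an eigenvector with eigenvalue $\lambda=g_2(\delta)$. As $\kappa\to0$, $\Gamma_0$ converges in norm to an operator of rank one, while $\lambda\to\zeta(2-2d_0)>1$. Hence $\lambda$ is simple and is the largest eigenvalue when $\kappa$ is small.

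Put $\omega_j=j^{-2}(v_2(\log j),-v_1(\log j))$, so that $\|\omega_j\|\le cj^{d-2}$, and put $\omega(x)=\sum_jj^x\omega_j$. The first coordinate of $\omega(x)$ is $\zeta(2-d_0-x)+O(\kappa^2)$, uniformly in $x\le1/2$. We fix $\kappa$ so small that, in addition, $\omega(x)\ne0$ for all $x\le1/2$.

\emph{Step 2: the coefficients of the score.} By \eqref{eq:fix}, $(g_2,-g_1)(y)=\omega(d-y)$. Also $|\cP(t)-\int_0^\delta e^{-ty}p\,dy|\le ce^{-\delta t}$ for $t\ge0$. Inserting both facts into \eqref{eq:v} gives, for $v=(v_1,v_2)$,
\[
\kappa^{-2}e^{-dt}v(t)=\sum_{j\ge1}j^d\,\cP(t+\log j)\,\omega_j+O(r(t)),\qquad t\ge0 .
\]
Assume \eqref{eq:profile}, and let $r_k=\max(r(t_k),|c_k|/t_k)$. Then $r_k=o(|c_k|)$ and $\log r_k=o(t_k)$. Since $r$ is decreasing and log-convex, $r(t_k+u)\le r_ke^{o(1)|u|}$ uniformly in $u\ge-t_k$. Since $2d+\eta<1$, dominated convergence gives
\begin{equation}\label{eq:vlim}
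\frac{v(t_k+u)}{\kappa^2c_ke^{dt_k}}\to e^{du}\sum_{j\ge1}j^d\,\Psi(u+\log j)\,\omega_j
\end{equation}
locally uniformly. The left side has norm at most $ce^{du+\eta|u|}$ for $u\ge-t_k$.

Write the limit in \eqref{eq:vlim} as $e^u\psi(e^u)$. In cases (a) and (b), respectively,
\[
\psi(\xi)=\xi_+^{d-1}\big(\omega(d)\log\xi+\omega'(d)\big)\qquad\text{and}\qquad\psi(\xi)=\xi_+^{d+\theta-1}\omega(d+\theta),
\]
where $|\theta|\le\eta$ by \eqref{eq:profile}. These functions are nonzero, so \eqref{eq:vlim} gives $d_P=d$. By Lemma \ref{le:exp}, $d_\phi=d$.

\emph{Step 3: the limit law.} We have $\langle X_n,\phi_0\rangle=\sum_jj^{-1}\langle v(\log j),\xi_{n+1-j}\rangle$. Divide the centered sum of the squares of these variables over $n\le N_k$ by $\kappa^4c_k^2N_k^{2d}=N_k^{2d+o(1)}$. The diagonal part is negligible by \eqref{eq:young}. The off-diagonal part is a double integral with respect to a two-dimensional white noise. Its kernel has the form \eqref{eq:KN}, with the left side of \eqref{eq:vlim} in place of $\Psi_N^A$ and $\Psi_N^B$, and it obeys \eqref{eq:dom} with $\alpha=\beta=d$. As $2(d-\eta)>1/2$, Lemma \ref{le:ker} and dominated convergence show that it converges in $L^2(\RR^2)$ to
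\begin{equation}\label{eq:Kpsi}
\int_0^1\psi(s-x)\otimes\psi(s-y)\,ds .
\end{equation}
The double integral of \eqref{eq:Kpsi} is described by Lemma \ref{le:log} in case (a), and is a positive multiple of $R_{d+\theta}(1)$ in case (b). It is nonzero in both cases, so $\sigma_{N_k,\phi}=N_k^{2d+o(1)}$. By Lemma \ref{le:pert}, $\Lambda_{N_k}$ converges in law to the standardization of this integral.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:muntz}]
Let $t_k=\log N_k$. Since $t_k/k$ is nondecreasing,
\begin{equation}\label{eq:sep}
|t_k-t_j|\ge|k-j|\,\frac{t_k}k,\qquad\frac{t_k+t_j}{|t_k-t_j|}\le\frac{k+j}{|k-j|}\qquad(j\ne k).
\end{equation}
In particular $N_{k+1}\ge2N_k$. If (a) holds, a thin set therefore omits infinitely many $N_k$, and Theorem \ref{th:eig} gives (b).

Now suppose that $\sum_k1/t_k<\infty$. Define
\[
b(z)\doteq\frac{1-z}{(1+z)^{100}},\qquad\cP(z)\doteq\prod_{j\ge1}b(z/t_j),\qquad c_k\doteq\cP'(t_k)=-\frac{2^{-100}}{t_k}\prod_{j\ne k}b(t_k/t_j).
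\]
The product converges locally uniformly on $\{\re z\ge0\}$. There $|b(z)|\le|1+z|^{-99}$, so $|\cP(z)|\le c|1+z|^{-2}$. By Lemma \ref{le:real}(a), it suffices to show that $\cP$ has profile $\Psi(u)=u$ along $(t_k)$.

We have $(k/t_k)\log k\to0$, because $\sum_{\sqrt k\le j\le k}1/t_j\ge(k/t_k)\sum_{\sqrt k\le j\le k}1/j$. By \eqref{eq:sep},
\[
\eta_k\doteq\sum_{j\ne k}\frac1{|t_k-t_j|}\le\frac{2k}{t_k}(1+\log k)+\sum_{j>2k}\frac2{t_j}\to0 .
\]
Also $\eta_k'\doteq100\,t_k^{-1}\sum_j\log(1+t_k/t_j)\to0$ by dominated convergence. Now
\[
\frac{\cP(t_k+u)}{c_k}=u\prod_{j\ne k}\Big(1+\frac u{t_k-t_j}\Big)\prod_{j}\Big(1+\frac u{t_k+t_j}\Big)^{-100}.
\]
The first product differs from one by at most $e^{\eta_k|u|}-1$. The logarithm of the second is convex and decreasing on $[-t_k,\infty)$, vanishes at $0$, and equals $\eta'_kt_k$ at $-t_k$. Its absolute value is therefore at most $\eta_k'|u|$. This proves the first two conditions in \eqref{eq:profile}, for any $\eta>0$. Taking $u=-t_k$ and using $\cP(0)=1$ gives $|c_k|\ge e^{-o(t_k)}$. Since $|c_k|\le1$, we obtain $\log|c_k|=o(t_k)$.

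It remains to bound the integral in \eqref{eq:r}. Put $b^*(x)=\sup_\tau|b(x/2+i\tau)|^2$. For $0<x\le1/2$, the supremum is attained at $\tau=0$, as one sees by differentiating in $\tau^2$. Since $\log b$ is convex on $[0,1/2]$ and $b(0)=1$, we get $b^*(x)=b(x/2)^2\le b(x)$. For $x>1/2$ with $x\ne1$, the bound $b^*(x)\le(1+x/2)^{-198}$ gives
\[
\frac{b^*(x)}{|b(x)|}\le\vartheta(x)^{99}\,\frac{1+x}{|1-x|},\qquad\vartheta(x)\doteq\frac{1+x}{(1+x/2)^2}\le\min\Big(\frac{24}{25},\frac4x\Big).
\]
Note that $(24/25)^{99}<1/27$. The indices $j$ with $t_k/t_j>1/2$ include all $j\le k$ and satisfy $j<2k$. By \eqref{eq:sep},
\[
\prod_{j\le2k,\ j\ne k}\frac{t_k+t_j}{|t_k-t_j|}\le\frac{(3k)!}{2\,(k!)^3}\le27^k .
\]
Use the factor $j=k$ of $\cP$ for the integration over $\tau$, the bound $\vartheta(x)\le4/x$ for $j=1$, and $\vartheta\le24/25$ for the other indices. For $k\ge2$ this gives
\[
\int_\RR|\cP(t_k/2+i\tau)|^2d\tau\le c\,t_k\prod_{j\ne k}b^*(t_k/t_j)\le c\,t_k^2\,|c_k|\,27^k\,27^{-(k-2)}\Big(\frac{4t_1}{t_k}\Big)^{99}=o(|c_k|).
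\]
As $e^{-\delta t_k}=o(|c_k|)$, the last condition in \eqref{eq:profile} holds too.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:univ}]
Take $d=3/8$ and $\delta=1/16$. Let $(\theta_k)$ run through the rationals in $(-1/8,1/8)$, visiting each infinitely often. Let $Q_k$ be the Taylor polynomial of order $k$ of $e^{\theta_ku}$ at zero. Choose integers $N_k$ such that $t_k=\log N_k$ satisfies $t_{k+1}\ge t_k^4$, and put
\[
\cP_k(z)\doteq e^{-\sqrt{t_k}}\,e^{-z/t_k}\,\frac{Q_k(z-t_k)}{(1+z)^{k+2}},\qquad\cP\doteq\sum_{k\ge1}\cP_k,\qquad c_k\doteq\frac{e^{-\sqrt{t_k}-1}}{(1+t_k)^{k+2}} .
\]
For $\re z\ge0$ we have $|Q_k(z-t_k)|\le2(2t_k|1+z|)^k$. Put $\epsilon_k=\exp(-\frac34\sqrt{t_k})$. If $t_1$ is large enough, then
\[
|\cP_k(z)|\le\epsilon_k\,e^{-\re z/t_k}|1+z|^{-2},\qquad\sum_{l\ge k}\epsilon_l\le2\epsilon_k\le1,\qquad c_k=e^{-(1+o(1))\sqrt{t_k}} .
\]
Since $t_k/t_{k-1}\ge t_k^{3/4}$, it follows that
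\[
r(t_k)\le e^{-\delta t_k}+c\big(e^{-t_k/(2t_{k-1})}+2\epsilon_k\big)^2=o(c_k),
\]
and, for $u\ge-t_k$,
\[
\sum_{l\ne k}|\cP_l(t_k+u)|\le e^{-(t_k+u)/t_{k-1}}+2\epsilon_{k+1}\le o(c_k)\,e^{|u|/t_{k-1}} .
\]
Finally,
\[
\frac{\cP_k(t_k+u)}{c_k}=Q_k(u)\,e^{-u/t_k}\Big(1+\frac u{1+t_k}\Big)^{-k-2}.
\]
Here $|Q_k(u)|\le e^{|\theta_ku|}$. By convexity, the logarithm of the product of the last two factors is $o(1)|u|$, uniformly in $u\ge-t_k$.

Thus $\cP$ has profile $e^{\theta u}$ along the indices with $\theta_k=\theta$, with any $\eta\in(|\theta|,1/8)$. By Lemma \ref{le:real}(b), $R_x(1)$ is a subsequential limit of $\Lambda_N$ for every rational $x\in(1/4,1/2)$. The set of subsequential limit laws is closed, so it contains the other Rosenblatt laws and the two endpoint laws as well.
\end{proof}

\section{Some Open Questions}\label{s:open}

Each of the following questions concerns a restriction in the results above.

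\begin{openquest}
The process \eqref{eq:X} can be well defined when $\bar d=1/2$, a case that \eqref{eq:ass} excludes. If $d_\phi=1/2$, does $\Lambda_N$ converge to $(\chi_1^2-1)/\sqrt2$ outside a thin set?
\end{openquest}

\begin{openquest}
Which thin sets can be exceptional for an eigenvalue when the monotonicity assumption in Theorem \ref{th:muntz} is dropped? Is an exceptional set ever needed when $d_\phi=1/4$?
\end{openquest}

\begin{openquest}
Corollary \ref{co:ci} takes iterated limits. Is there a choice $K=K_N$, not depending on the model, that gives the correct coverage outside a thin set?
\end{openquest}

\appendix
\section{Some Technical Results}\label{s:app}

\begin{lemma}\label{le:ker}
Let $a,b\in(0,1/2)$ and $M(x,y)=\int_0^1|v-x|^{a-1}|v-y|^{b-1}dv$. Then $M$ is square integrable over $\RR^2\setminus[0,1]^2$. If $a+b>1/2$, it is square integrable over $\RR^2$.
\end{lemma}

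\begin{proof}
By scaling, $\int_\RR|v-x|^{a-1}|v'-x|^{a-1}dx=c|v-v'|^{2a-1}$. So $\int M^2=c\int_0^1\int_0^1|v-v'|^{2(a+b)-2}dv\,dv'$, which gives the second claim. For the first, by symmetry it suffices to treat the region $x<0$. By the Cauchy--Schwarz inequality, the integral in $x$ over this region is at most $c(vv')^{a-1/2}\le c(v^{2a-1}+v'^{2a-1})$. The claim follows because $\int_0^1\int_0^1v^{2a-1}|v-v'|^{2b-1}dv\,dv'<\infty$.
\end{proof}

The next lemma is Lindeberg's method for quadratic forms, as in \citet{Rotar}. Its error is smaller than the natural scale by a power of $N$, so the factors $N^{o(1)}$ in \eqref{eq:potter} do no harm.

\begin{lemma}\label{le:lind}
Let $\alpha,\beta\in(0,1/2)$ with $\alpha+\beta\ge1/2$, and let $\Theta_{il}\in L(\Hi\otimes\Hi)$ satisfy
\[
\|\Theta_{il}\|_\op\le c\sum_{n=1}^N(n+h+1-i)_+^{\alpha-1}(n+1-l)_+^{\beta-1}.
\]
Let $O=\sum_{i\ne l}\Theta_{il}(\varepsilon_i\otimes\varepsilon_l)$, and let $\widetilde O$ be the same sum for centered Gaussian innovations with covariance $C$. Then $\|O\|_2^2=\|\widetilde O\|_2^2\le cN^{2(\alpha+\beta)}\log N$. Moreover, $\dist(O/r_N,\widetilde O/r_N)\to0$ along any sequence of $N$ for which $r_N\ge N^{\alpha+\beta-o(1)}$.
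\end{lemma}

\begin{proof}
The second moment of $O$ depends on the innovations only through $C$. Put $\varrho_i=\sum_l(\|\Theta_{il}\|_\op^2+\|\Theta_{li}\|_\op^2)$. From $\sum_{j\ge1}j^{\alpha-1}(j+r)^{\alpha-1}\le c(1+r)^{2\alpha-1}$ we obtain
\[
\sum_i\varrho_i\le c\sum_{n,n'\le N}(1+|n-n'|)^{2(\alpha+\beta)-2}\le cN^{2(\alpha+\beta)}\log N ,
\]
which proves the first claim. With $x_n=(n+h+1-i)_+^{\alpha-1}$ we also have
\[
\sum_l\|\Theta_{il}\|_\op^2\le c\sum_{n,n'\le N}x_nx_{n'}(1+|n-n'|)^{2\beta-1}\le cN^{2\beta}\sum_nx_n^2\le cN^{2\beta}.
\]
By symmetry, $\varrho_i\le cN^{2\max(\alpha,\beta)}$.

By approximation in $L^2$ we may assume that finitely many $\Theta_{il}$ are nonzero. Replace the innovations by Gaussian ones, one at a time. At step $i$ the sum equals $O'+L\varepsilon_i$, where $O'$ and the random linear map $L$ are independent of $\varepsilon_i$. In the Taylor expansion of a test function around $O'$, the expectations of the terms of order at most two do not change. Conditionally on $\varepsilon_i$, the variable $L\varepsilon_i$ is a sum of independent centered terms, so $\EE\|L\varepsilon_i\|^4\le c\varrho_i^2$. The same bound holds after the replacement. Therefore
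\[
\dist(O/r_N,\widetilde O/r_N)\le c\,r_N^{-3}\sum_i\varrho_i^{3/2}\le c\,r_N^{-3}N^{3(\alpha+\beta)-\min(\alpha,\beta)}\log N\to0 .\qedhere
\]
\end{proof}

\begin{lemma}\label{le:log}
Let $d\in(1/4,1/2)$ and $\psi(\xi)=\xi_+^{d-1}(a\log\xi+a')$, where $a,a'\in\RR^2$ and $a\ne0$. The double integral of \eqref{eq:Kpsi} is nonzero, and its standardization is neither normal nor Rosenblatt.
\end{lemma}

\begin{proof}
Define $\mathsf B:L^2(0,1)\to L^2(\RR;\RR^2)$ by $\mathsf Bf(x)=\int_0^1f(s)\psi(s-x)ds$. Then \eqref{eq:Kpsi} is the kernel of $\mathsf B\mathsf B^*$. Its double integral has the law of $\sum_n\mu_n(\xi_n^2-1)$, where the $\xi_n$ are independent standard normal variables and $\mu_1\ge\mu_2\ge\dots\ge0$ are the eigenvalues of $\mathsf B^*\mathsf B$. The cumulants of order $l\ge2$ are fixed positive multiples of $\sum_n\mu_n^l$. So the law determines $(\mu_n)$, and it is not normal if $\mu_1>0$.

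For a symbol $m\ge0$ let $\mathcal T_m$ be the operator on $L^2(0,1)$ with quadratic form $(2\pi)^{-1}\int|\widehat f|^2m$. Its trace is $(2\pi)^{-1}\int m$. We have $\mathsf B^*\mathsf B=\mathcal T_m$ with $m=\|\widehat\psi\|^2$. The Fourier transform of $\xi_+^{x-1}$ is $c(x)(i\tau)^{-x}$, where $c(x)$ is Euler's gamma function. Differentiating in $x$ shows that $m$ is locally integrable and that $m(\tau)\sim c|\tau|^{-2d}\log^2|\tau|$ as $|\tau|\to\infty$, with $c>0$. In particular $\mu_1>0$. The law of $R_x(1)$ corresponds in the same way to a multiple of the symbol $|\tau|^{-2x}$.

For each $x\in(1/4,1/2)$, the two symbols can be labeled $m_1,m_2$ so that $m_1/m_2\to\infty$ at infinity. Both are locally integrable and have infinite integral. For every $M$ there is then $\tau_0$ with $m_1+Mm_2\one_{[-\tau_0,\tau_0]}\ge Mm_2$. Let $\Sigma_n(m)$ be the sum of the $n$ largest eigenvalues of $\mathcal T_m$. Ky Fan's inequality gives
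\[
\Sigma_n(m_1)+\frac M{2\pi}\int_{-\tau_0}^{\tau_0}m_2\ge M\,\Sigma_n(m_2).
\]
Since $\Sigma_n(m_2)\to\infty$, we conclude that $\Sigma_n(m_1)/\Sigma_n(m_2)\to\infty$. The two eigenvalue sequences are therefore not proportional, and the standardized laws differ.
\end{proof}

\end{document}
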